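# ADDITIVE ENTROPIES OF COUNTABLE PARTITIONS: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

We examine how far Sobieszek's description of **additive partition entropies** extends to countable partitions of a nonatomic probability space. For entropies defined on the partitions of finite Rényi entropy of order $\beta\in(0,1)$, it is guaranteed on the coarsenings of the finite refinements of a partition exactly when that partition has finite Rényi entropy of order $\beta/2$. The description fails for the class of partitions of finite Shannon entropy, but holds for the class with rapidly decreasing distributions and for the class of all countable partitions.

*AMS subject classifications:* Primary 94A17; secondary 39B52, 60G50.
*Keywords and phrases:* additive entropy, countable partition, Rényi entropy, entropy of random walks.

**1. Introduction.** Paszkiewicz and Sobieszek [6] described the continuous functions of finite partitions that are additive on independent pairs, and Sobieszek [7] removed the continuity assumption. Every such function *splits* into a function of the distribution and an additive functional of the information function. Both papers require the partitions to be finite. We show that this requirement can be relaxed only up to a definite point. Among the ideals of finite-entropy distributions, as defined below, splitting holds precisely for those closed under square roots (Theorem 1). It returns when all countable partitions are admitted (Theorem 2).

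We know of no earlier treatment of this question. Fritz, Mu and Tamuz [3] study how additive functionals depend on the tails allowed in their domain, but theirs are monotone and depend only on distributions. Our lower bound (Lemma 1) rests on a pointwise form of the Kaimanovich–Vershik inequality [5]. The positive results build on the exchange operations of [6] and on the doubling device of Hyers [4].

**2. The results.** Fix a nonatomic probability space $(\Omega,\Sigma,P)$. Partitions are finite or countable, and null sets are ignored. We write $\mathcal A\cdot\mathcal B$ for the join of independent partitions and $\sim$ for equality of distributions. The information function $L(\mathcal A)$ equals $\log(1/P(A))$ on each atom $A$. Here $\log=\log_2$, $0\in\mathbb N$, and $K$ denotes a finite constant that may change from line to line.

An *ideal* is a class $\mathcal J$ of countable summable families of nonnegative numbers with the following properties.

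1. If $p\in\mathcal J$ and $q_j\le K\sum_{i\in E_j}p_i$ for some disjoint index sets $E_j$, then $q\in\mathcal J$.
2. If $p,q\in\mathcal J$, then $p\otimes q=(p_iq_j)\in\mathcal J$.
3. The sequence $(2^{-n})_{n\ge0}$ belongs to $\mathcal J$.

It follows that $\mathcal J$ is closed under concatenation and contains all summable geometric sequences. Examples are $\ell^\beta=\{p:\sum p_i^\beta<\infty\}$ for $0<\beta\le1$, and

$$\ell^{0+}=\bigcap_{\beta>0}\ell^\beta,\qquad \ell^{\rm ent}=\Big\{p:\sum p_i\log(2+1/p_i)<\infty\Big\}.$$

Let $\mathfrak A(\mathcal J)$ be the class of partitions with distribution in $\mathcal J$. An *additive entropy* on it is a real function $I$ with $I(\mathcal A\cdot\mathcal B)=I(\mathcal A)+I(\mathcal B)$.

**Example 1.** *If $\Lambda\colon L^0(P)\to\mathbb R$ is additive, then $\Lambda\circ L$ is an additive entropy. On finite partitions it is the entropy $L_{\mathfrak m}$ of [7], with $\mathfrak m(V)(t)=\Lambda(t1_V)$.*

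We say that $I$ *splits* on a family $\mathfrak F$ if, for some such $\Lambda$, the restriction of $I-\Lambda\circ L$ to $\mathfrak F$ depends only on the distribution. When no family is named, we mean the whole domain. Homomorphisms into $\mathbb R$ extend from subgroups, so $I$ splits on $\mathfrak F$ if and only if

$$\sum_j\big(L(\mathcal A'_j)-L(\mathcal A_j)\big)=0\quad\Longrightarrow\quad\sum_j\big(I(\mathcal A'_j)-I(\mathcal A_j)\big)=0 \tag{1}$$

for every finite list of pairs $\mathcal A_j\sim\mathcal A_j'$ in $\mathfrak F$.

For a partition $\mathcal C$, let $\mathfrak F(\mathcal C)$ consist of the partitions coarser than $\mathcal C\vee\mathcal F$ for some finite partition $\mathcal F$. The theorem of [7] gives splitting on $\mathfrak F(\mathcal C)$ when $\mathcal C$ is finite.

**Theorem 1.** *In (a) and (b), let $\mathcal C$ be a partition with distribution $c=(c_1\ge c_2\ge\cdots)$.*

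*(a) Let $0<\beta<1$ and $c\in\ell^\beta$. Every additive entropy on $\mathfrak A(\ell^\beta)$ splits on $\mathfrak F(\mathcal C)$ if and only if $c\in\ell^{\beta/2}$.*

*(b) Let $c\in\ell^{\rm ent}$. For every additive entropy on $\mathfrak A(\ell^{\rm ent})$ to split on $\mathfrak F(\mathcal C)$, it is necessary that $c_n=o(n^{-2})$ and sufficient that $\sqrt c\in\ell^{\rm ent}$. For $c_n\asymp n^{-\gamma}$, the exact condition is thus $\gamma>2$.*

*(c) Let $\mathcal J\subset\ell^{\rm ent}$ be an ideal. Every additive entropy on $\mathfrak A(\mathcal J)$ splits if and only if $\sqrt p\in\mathcal J$ for all $p\in\mathcal J$. The largest such ideal is $\ell^{0+}$.*

*Proof.* Put $g(t)=(1+t)\ln(1+t)-t\ln t$. This increasing concave function is the largest entropy, in nats, of an $\mathbb N$-valued variable with mean $t$. We use two lemmas, proved below.

**Lemma 1.** *Let $\mathcal J\subset\ell^{\rm ent}$ be an ideal and let $\mathcal C\in\mathfrak A(\mathcal J)$ have distribution $c$. If every additive entropy on $\mathfrak A(\mathcal J)$ splits on $\mathfrak F(\mathcal C)$, then there is $q\in\mathcal J$, with largest entry $1$, such that*

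$$\#\{i:c_i\ge M^{-2}\}\le K\sum_a g(Mq_a)\qquad\text{for all }M\ge1. \tag{2}$$

**Lemma 2.** *Let $\mathcal J$ be any ideal and let $\mathcal C$ have distribution $c$. If $\sqrt c\in\mathcal J$, then every additive entropy on $\mathfrak A(\mathcal J)$ splits on $\mathfrak F(\mathcal C)$.*

Lemma 2 gives all the sufficiency statements. Suppose now that (2) holds. If $q\in\ell^\beta$ with $\beta<1$, we multiply (2) by $M^{-\beta-1}$ and integrate over $M\ge1$:

$$\frac1\beta\sum_i c_i^{\beta/2}\le K\sum_a q_a^\beta\int_0^\infty g(t)t^{-\beta-1}\,dt<\infty. \tag{3}$$

This proves (a). If $q\in\ell^{\rm ent}$, then $g(Mq_a)/M$ tends to zero and is bounded by the summable family $g(q_a)$. The right side of (2) is therefore $o(M)$, which proves (b).

Assume the splitting property in (c). The last argument gives $\mathcal J\subset\ell^{2/3}$, and repeated use of (3) gives $\mathcal J\subset\ell^{0+}$. Take a distribution $c\in\mathcal J$ and the corresponding $q$. Since $g(t)\le K\sqrt t$, the terms of (2) with $q_a<M^{-3/2}$ add up to at most $K\sum q_a^{1/6}<\infty$. Hence, with $q'=q\otimes(2^{-n})$,

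$$\#\{i:c_i\ge M^{-2}\}\le K(1+\log M)\,\#\{a:q_a\ge M^{-3/2}\}\le K\,\#\{b:q'_b\ge M^{-5/3}\}.$$

Thus $c^{5/6}$ is dominated, after rearrangement, by a concatenation of finitely many copies of $q'$. So $\mathcal J$ is closed under the power $5/6$, and by iteration under square roots. Finally, $\ell^{0+}$ is itself closed under square roots. □

For Lemma 1 we need a function of partitions that is nearly additive but far from linear in $L$. Below, $H$ and $D$ are Shannon entropy and relative entropy in nats; see [2] for their standard properties. All variables have finite entropy and take countably many values in an abelian group. The law of $X$ is $p_X$. For an auxiliary variable $U$, independent of the others, define

$$\rho_U(X)(\omega)=D\big(p_U*\delta_{X(\omega)}\,\big\|\,p_U*p_X\big).$$

This lies between $0$ and $-\ln p_X(X(\omega))$.

**Lemma 3.** *Let $U,X,Y$ be independent and let $\psi(t)=e^t-1-t$. Then*

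$$E\,\psi\big(\rho_U(X+Y)-\rho_U(X)-\rho_U(Y)\big)\le\kappa_U(X,Y),$$

*where $\kappa_U(X,Y)=H(U+X)+H(U+Y)-H(U+X+Y)-H(U)$.*

*Proof.* Put $W=U+X+Y$ and

$$R=\frac{p_{U+X}(U+X)\,p_{U+Y}(U+Y)}{p_W(W)\,p_U(U)}.$$

The argument of $\psi$ is $E(\ln R\mid X,Y)$, and $E\ln R=-\kappa_U(X,Y)$. Moreover,

$$ER\le\sum_{w:\,p_W(w)>0}\frac1{p_W(w)}\sum_y p_Y(y)p_{U+X}(w-y)\sum_xp_X(x)p_{U+Y}(w-x)=1.$$

Hence $E\psi(\ln R)\le\kappa_U(X,Y)$, and Jensen's inequality finishes the proof. □

In particular $\kappa_U\ge0$, which is the inequality of [5]. For independent variables we therefore have

$$\kappa_U(X+X',Y)=\kappa_U(X,Y)+\kappa_{U+X}(X',Y)\ge\kappa_U(X,Y). \tag{4}$$

*Proof of Lemma 1.* We may assume that $\mathcal C$ has infinitely many atoms $C_1,C_2,\dots$. We first construct six partitions on which to test (1).

Choose integer powers of two $s_i\in(c_i/400,c_i/200]$, and numbers $e_i\in(0,1)$ such that $1,e_1,e_2,\dots$ are linearly independent over $\mathbb Q$. Take disjoint sets $V_i,W_i\subset C_i$, each of measure $s_i/4$. For $t\in\{-1,0,1\}$ put

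$$Z_t=1+\sum_i s_i2^{-te_i}\le1.01.$$

Let $\mathcal A^t$ consist of sets $A_i^t$ with

$$V_i\subset A_i^t\subset C_i\setminus W_i,\qquad P(A_i^t)=s_i2^{-te_i}/Z_t,$$

together with the remainder $A_0^t$, of measure $1/Z_t$. Let $\mathcal B^t$ arise from $\mathcal A^t$ by exchanging every $V_i$ with $W_i$. These partitions belong to $\mathfrak F(\mathcal C)$, we have $\mathcal A^t\sim\mathcal B^t$, and

$$L(\mathcal A^t)-L(\mathcal B^t)=\sum_i\big(\log(1/s_i)+te_i\big)(1_{V_i}-1_{W_i})$$

is affine in $t$. Put $(\epsilon_{-1},\epsilon_0,\epsilon_1)=(1,-2,1)$. By (1), every additive entropy annihilates the formal sum $\sum_t\epsilon_t(\mathcal A^t-\mathcal B^t)$.

Additive entropies are exactly the linear functionals on the real vector space with basis $\mathfrak A(\mathcal J)$ that vanish on all elements $\mathcal D\cdot\mathcal E-\mathcal D-\mathcal E$. Consequently there is a finite identity

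$$\sum_t\epsilon_t(\mathcal A^t-\mathcal B^t)=\sum_{l=1}^n\gamma_l(\mathcal D_l\cdot\mathcal E_l-\mathcal D_l-\mathcal E_l) \tag{5}$$

in that space. Let $q$ be the concatenation of the distributions of all $\mathcal D_l,\mathcal E_l$ and of one entry $1$.

Let $\pi$ be the quotient map of $\mathbb R$ by the rational span of $1,\log Z_{-1},\log Z_0,\log Z_1$, and put $X_{\mathcal A}=\pi\circ L(\mathcal A)$. Then $X_{\mathcal A^t}$ equals $0$ on $A^t_0$ and $t\pi(e_i)$ on $A_i^t$. After at most three indices are discarded, the vectors $\pi(e_i)$ are linearly independent.

Let $T$ be the sum of independent copies of all the $X_{\mathcal D_l}$ and $X_{\mathcal E_l}$. Let $S_m$ be the random walk with steps distributed as $T$, and put $h_m=H(S_m)$. Fix an integer $M\ge1$. The variable $S_M$ is determined by the number of times each atom has been drawn, so

$$h_M\le\sum_a g(Mq_a)<\infty. \tag{6}$$

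The increments $d_m=h_{m+1}-h_m$ are nonnegative, and $d_m-d_{m+1}=\kappa_{S_m}(T,T')\ge0$ for an independent copy $T'$ of $T$. Hence $d_M\le h_M/M$, and some $m\in[M,2M)$ satisfies $d_m-d_{m+1}\le h_M/M^2$. Put $U=S_m$. Using (4) in both arguments, we get

$$H(U)\le2h_M,\qquad \kappa_U(X_{\mathcal D_l},X_{\mathcal E_l})\le h_M/M^2\quad(1\le l\le n).$$

Apply the map $\mathcal A\mapsto\rho_U(X_{\mathcal A})$ to (5). By Lemma 3 and Markov's inequality, the function $\Xi=\sum_t\epsilon_t\big(\rho_U(X_{\mathcal A^t})-\rho_U(X_{\mathcal B^t})\big)$ satisfies

$$P(\Xi\ge1)\le Kh_M/M^2, \tag{7}$$

with $K$ independent of $M$.

On the other hand, $\Xi$ is large on most of the sets $V_i$. Extend the remaining vectors $\pi(e_i)$ to a basis, and let $\xi_i$ be the corresponding coordinates of $U$. Let $U_i$ be the class of $U$ modulo $\mathbb Q\pi(e_i)$. Then

$$\sum_iH(U\mid U_i)\le\sum_iH(\xi_i\mid \xi_j,\ j<i)\le H(U).$$

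So $H(U\mid U_i)\le1/20$ for all but at most $3+40h_M$ indices.

Fix such an $i$, and let $Q$ contain exactly one most probable point from each coset of $\mathbb Q\pi(e_i)$. Then $p_U(Q)\ge e^{-H(U\mid U_i)}\ge0.95$. Let $t=\pm1$ and let $p^t$ be the law of $X_{\mathcal A^t}$. Since $Q$ and $Q-t\pi(e_i)$ are disjoint,

$$(p_U*\delta_{t\pi(e_i)})(Q)\le0.05,\qquad (p_U*p^t)(Q)\ge0.95/Z_t\ge0.94.$$

Pinsker's inequality gives $\rho_U(X_{\mathcal A^t})\ge2(0.89)^2$ on $V_i$. On the same set $\rho_U(X_{\mathcal B^t})\le\ln Z_t\le0.01$. The terms with $t=0$ vanish, so $\Xi\ge1$ on $V_i$.

As $P(V_i)\ge c_i/1600$, inequality (7) yields $\#\{i:c_i\ge M^{-2}\}\le K(1+h_M)$. With (6) this proves (2) for integer $M$. The general case follows from $g(2t)\le2g(t)$. □

We turn to Lemma 2. Fix any ideal $\mathcal J$ and an additive entropy $I$ on $\mathfrak A(\mathcal J)$. Two consequences of nonatomicity will be used repeatedly.

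- Given a partition $\mathcal G$, a distribution $q$, and disjoint sets $R_b$ with $P(R_b\cap G)\le q_bP(G)$ for every atom $G$, there is a partition independent of $\mathcal G$ with atoms $E_b\supset R_b$ of measure $q_b$.
- If $\xi$ is countably valued and $\eta\sim f(\xi)$, then $\eta=f(\xi')$ for some $\xi'\sim\xi$.

A *slicing* is a partition $T_1,\dots,T_N$ into sets of equal measure, independent of the countably valued variables under discussion.

We shall exchange infinitely many sets at once, and need to record both the identity and the size of the atoms involved. A *letter* is a pair $a=(x,n)\in\mathbb R\times\mathbb N$. Its *weight* is $\operatorname{wt}a=x$, and we put $r(a)=2^{-x}$. Write $[x]=(x,0)$, and call $o=[0]$ the *blank*. Let $\mathbb W$ be the free abelian group on the nonblank letters, with $o$ identified with zero. Weight extends to a homomorphism on $\mathbb W$.

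A *marking* is a countably valued measurable map $\lambda$ from $\Omega$ to letters. Its support is $\{\lambda\ne o\}$, and we always count $o$ among its values. It is *admissible* if the family $(r(a))$, indexed by its values, belongs to $\mathcal J$ and $P(\lambda=a)\le Kr(a)$. Let $\Gamma$ be the group of $\mathbb W$-valued functions generated by the admissible markings.

An admissible $\nu$ is a *product* of admissible $\lambda$ and $\mu$ if it generates the same partition as $(\lambda,\mu)$, its support is the union of their supports, and $\operatorname{wt}\nu=\operatorname{wt}\lambda+\operatorname{wt}\mu$. A product exists exactly when $P(\lambda=a,\mu=b)\le Kr(a)r(b)$.

A *move* is a pair $\lambda\sim\lambda'$ of admissible markings with disjoint supports. A partition $\mathcal A\in\mathfrak A(\mathcal J)$ *carries* the move if it has distinct atoms $A_a$, indexed by the values of $\lambda$, such that

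$$P(A_a)=r(a)P(A_o),\qquad\{\lambda=a\}\subset A_a\ \ (a\ne o),\qquad\operatorname{supp}\lambda'\subset A_o.$$

Exchanging $\{\lambda=a\}$ with $\{\lambda'=a\}$ for all $a\ne o$ then gives a partition $\mathcal A'$. For large $N$, every slice $(\lambda1_{T_j},\lambda'1_{T_j})$ of a move has a carrier with distribution $(r(a)/Z)$, where $Z=\sum_a r(a)$.

The next lemma adapts Propositions 2 and 3 of [6].

**Lemma 4.** *The difference $I(\mathcal A')-I(\mathcal A)$ is the same for all carriers of a given move.*

*Proof.* First, $I$ does not change if we take any family of disjoint pairs of equally large atoms and halve the union of each pair anew. By passing through a third partition, we may assume that the two halvings of each union are conditionally independent. Number the halves, and let $F$ consist of the points where the two numbers agree, together with half of every other atom. Then $\{F,F^c\}$ is independent of each of the two partitions and has the same join with both. This proves the assertion.

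Let $\mathcal A,\mathcal B$ carry a move with non-null support. Perform its slices one after another, obtaining $\mathcal A^j,\mathcal B^j$. Their joint distribution does not depend on $j$. We have $P(A_a\cap B_a)\ge P(\lambda=a)$ for $a\neq o$, and $P(A_o\cap B_o)>0$. So for large $N$ there is a partition $\mathcal E$, independent of $\mathcal A^{j-1}\vee\mathcal B^{j-1}$, with

$$P(E_a)=r(a)/Z,\qquad T_j\cap\operatorname{supp}\lambda\subset E_o,\qquad T_j\cap\{\lambda'=a\}\subset E_a\ \ (a\ne o).$$

Let $\mathcal E'$ result from $\mathcal E$ by the $j$th exchange, which preserves independence. In $\mathcal A^{j-1}\cdot\mathcal E$, this exchange takes place between the equally large atoms $A^{j-1}_a\cap E_o$ and $A^{j-1}_o\cap E_a$. Hence

$$I(\mathcal A^j)-I(\mathcal A^{j-1})=I(\mathcal E)-I(\mathcal E').$$

The same holds for $\mathcal B$, and we sum over $j$. □

Denote the common difference by $\Delta(\lambda,\lambda')$. It equals the sum of its values on the slices, so we can define $\Delta$ for every move by slicing finely enough. Two slicings give the same result, as one sees by refining each with a third, independent one. We have

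$$\Delta(\lambda',\lambda)=-\Delta(\lambda,\lambda'),\qquad\Delta(\lambda,\lambda'')=\Delta(\lambda,\lambda')+\Delta(\lambda',\lambda''), \tag{8}$$

$$\Delta(\lambda+\mu,\lambda'+\mu')=\Delta(\lambda,\lambda')+\Delta(\mu,\mu'), \tag{9}$$

provided that $\lambda,\lambda',\lambda''$ in (8), and $\lambda,\lambda',\mu,\mu'$ in (9), have pairwise disjoint supports. Indeed, after slicing, the moves can be performed successively on one carrier.

Next let $\nu$ be a product of $\lambda,\mu$, and let $(\lambda',\mu',\nu')\sim(\lambda,\mu,\nu)$ with $\nu,\nu'$ disjointly supported. Then

$$\Delta(\nu,\nu')=\Delta(\lambda,\lambda')+\Delta(\mu,\mu'). \tag{10}$$

To see this, slice and choose a carrier of $(\nu,\nu')$ with atoms $G_{ab}$ of measure proportional to $r(a)r(b)$. Here $a,b$ run separately over the values of $\lambda,\mu$, and $G_{ab}\supset\{\lambda=a,\mu=b\}$ for $(a,b)\ne(o,o)$. This carrier is $\mathcal A\cdot\mathcal B$, where $\mathcal A,\mathcal B$ carry the other two moves, and the exchange turns it into $\mathcal A'\cdot\mathcal B'$.

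The following lemma plays the part of Lemma 1 in [7].

**Lemma 5.** *There is a homomorphism $\Phi\colon\Gamma\to\mathbb R$ with $\Delta(\lambda,\lambda')=\Phi(\lambda')-\Phi(\lambda)$ for every move.*

*Proof.* It suffices to show that $\sum_{k=1}^d\Delta(\lambda_k,\lambda_k')=0$ whenever $\sum\lambda_k=\sum\lambda_k'$. After slicing, all supports lie in a set $S$ of measure at most $1/(2d+1)$. Divide $S$ into sets $S_\sigma$, indexed by permutations, on which $\lambda'_{\sigma(k)}=\lambda_k$ for all $k$.

Choose copies $\mu_k,\mu_k'$ of $\lambda_k$, with all $2d$ supports disjoint and outside $S$. Cut them into disjointly supported pieces $\mu_{k,\sigma}\sim\lambda_k1_{S_\sigma}$ and $\mu'_{k,\sigma}\sim\lambda'_k1_{S_\sigma}$. By (8),

$$\Delta(\lambda_k,\lambda_k')=\Delta(\lambda_k,\mu_k)+\Delta(\mu_k,\mu_k')+\Delta(\mu_k',\lambda_k').$$

Sum over $k$. The middle terms give $\Delta(\sum\mu_k,\sum\mu_k')$. By (8) and (9), the outer terms give

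$$\sum_{k,\sigma}\Delta(\mu'_{\sigma(k),\sigma},\mu_{k,\sigma})=\Delta\Big(\sum\mu_k',\sum\mu_k\Big).$$

The total is zero. □

Call $w\in\Gamma$ *rigid* if $\Phi(w')=\Phi(w)$ for all $w'\sim w$. By the second consequence of nonatomicity, such $w'$ lie in $\Gamma$, and the rigid elements form a subgroup. Write $\equiv$ for congruence modulo this subgroup.

**Lemma 6.** *(i) If $\nu$ is a product of $\lambda$ and $\mu$, then $\nu\equiv\lambda+\mu$.*

*(ii) Let $\mathcal A\sim\mathcal A'$ belong to $\mathfrak A(\mathcal J)$. Label the atoms of $\mathcal A$ by distinct letters so that $A_o$ is a largest atom and $r(a)=P(A_a)/P(A_o)$. Label $\mathcal A'$ correspondingly. The resulting markings satisfy*

$$I(\mathcal A')-I(\mathcal A)=\Phi(\lambda')-\Phi(\lambda).$$

*Proof.* (i) Given two copies of the triple, slice them, and compare both slices by (10) with a third copy supported elsewhere.

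(ii) Take a slicing. Let $\lambda^j$ equal $\lambda'$ on $T_1\cup\dots\cup T_j$ and $\lambda$ elsewhere, so that $\lambda^j\sim\lambda$. The set $\{\lambda^j=o\}\setminus T_j$ has measure $(1-1/N)P(A_o)$, so for large $N$ it supports a copy $\mu$ of $\lambda1_{T_j}$. The partition generated by $\lambda^{j-1}$ carries $(\lambda1_{T_j},\mu)$, and the result carries $(\mu,\lambda'1_{T_j})$. These two moves lead to the partition generated by $\lambda^j$. Now apply Lemma 5 and sum over $j$. □

It will be convenient to allow other measure spaces. Let $w$ be a countably valued map from a finite measure space $(S,m)$ to $\mathbb W$. From here on, image measures on $\mathbb W$ are taken without their mass at zero. Suppose that, for all large $N$, a function $w_N$ on $\Omega$ with image measure $w_*m/N$ is a rigid element of $\Gamma$. We then call $(m,w)$ rigid and put

$$\Theta(m,w)=N\Phi(w_N).$$

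Slicing shows that this does not depend on $N$, and that $\Theta(P,w)=\Phi(w)$. The number $\Theta(m,w)$ depends only on $w_*m$. On rigid pairs it is additive both in this image measure and in $w$.

Suppose that $S$ is countable and $\sqrt m\in\mathcal J$. A map $\lambda$ from $S$ to letters is *low* if the family $(r(a))$, indexed by its values, is in $\mathcal J$, and

$$\operatorname{wt}\lambda\ge0,\qquad \sqrt{m(s)}\le Kr(\lambda(s))\quad(s\in S).$$

These conditions imply the admissibility bound, since $m(\lambda=a)\le Kr(a)\sum_s\sqrt{m(s)}$.

**Lemma 7.** *Let $\sqrt m\in\mathcal J$. If $w$ is an integer combination of low maps and $\operatorname{wt}w=0$, then $(m,w)$ is rigid.*

*Proof.* Realize $m/N$ by a partition $\mathcal G$ of $\Omega$, with one extra atom on which all the maps are blank. Put $v=L(\mathcal G)/2$. Let $\mathcal V$ be the set of $\mathcal G$-measurable functions $f$ with $0\le f\le v+K$ for some $K$.

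For $f\in\mathcal V$, let $u_f$ give distinct nonblank letters to the atoms of $\mathcal G$, with $\operatorname{wt}u_f=v+f$. This marking is admissible. Different choices are congruent, since each is a product of the other with the blank marking. Let $\delta(f)$ be the congruence class of $u_f-u_0$.

Suppose that $\lambda$ is low with weight $f$, and that $f',f+f'\in\mathcal V$. Then $u_{f+f'}$ is a product of $\lambda$ and $u_{f'}$. Thus $\lambda$ belongs to the class $\delta(f)$, and

$$\delta(f+f')=\delta(f)+\delta(f'). \tag{11}$$

In particular (11) holds when $f$ is integer valued, since $[f]$ is then low. It also holds for bounded $f,f'$, because

$$u_f+u_{f'}\equiv u_{v+f+f'}\equiv u_0+u_{f+f'}.$$

Separating integer and fractional parts, we obtain (11) whenever $f,f',f+f'\in\mathcal V$.

Write $w=\sum\lambda_j-\sum\lambda_k'$, with low maps of weights $f_j,f_k'$. Put $f_{jk}=f_jf_k'/\sum_lf_l$, where $0/0=0$. The row sums are the $f_j$ and the column sums are the $f_k'$. Hence $\sum\delta(f_j)=\sum\delta(f_{jk})=\sum\delta(f_k')$, that is, $w\equiv0$. □

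*Proof of Lemma 2.* Take a list of pairs in $\mathfrak F(\mathcal C)$ satisfying the hypothesis of (1). After a finite refinement, which preserves $\sqrt c\in\mathcal J$, all these partitions are coarser than $\mathcal C$. Lemma 6(ii) gives markings $\lambda_1,\dots,\lambda_d$ and signs $\epsilon_j$ such that $w=\sum\epsilon_j\lambda_j$ has weight zero. We must show that $\Phi(w)=0$. The markings come in equidistributed pairs with opposite signs, so

$$\sum_j\epsilon_jF(\text{law of }\lambda_j)=0\quad\text{for any function }F. \tag{12}$$

Let $\lambda_j^\flat$ arise by replacing each letter $(x,n)$ with $(x/2,n)$. Since $\sqrt c\in\mathcal J$, property 1 of ideals shows that $\lambda_j^\flat$ is low on the atoms of $\mathcal C$. Also, $\lambda_j$ is a product of $\lambda_j^\flat$ with itself. Put $f_j=\frac14\operatorname{wt}\lambda_j$. On the $i$th atom we have $c_i\le16^{-f_j}$, whence

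$$P(f_j\ge t)\le4^{-t}\sum_i\sqrt{c_i}. \tag{13}$$

With $\{\cdot\}$ denoting fractional part, consider the probability distribution

$$\tau=\frac1{2d}\sum_{j=1}^d\sum_{k\ge0}2^{-k}\,\text{law of }\{2^kf_j\}.$$

It satisfies $\sqrt\tau\in\mathcal J$. For each of its atoms $x$ put $v_x=\frac12\log(1/\tau(x))$ and

$$\langle x\rangle=[v_x+x]-[v_x]\in\mathbb W,$$

an element of weight $x$. For $u\in\mathbb W$ of integer weight put $\overline u=u-(\operatorname{wt}u)[1]$. We apply the bar only to maps of bounded weight, so the correction is an integer combination of low maps.

By Lemmas 6(i) and 7, the function $\lambda_j-4[\lfloor f_j\rfloor]-4\langle\{f_j\}\rangle$ is rigid. Thus (12) gives

$$\Phi(w)=4\Phi(y_0)+4\Phi(z_0),$$

where

$$y_k=\overline{\sum_j\epsilon_j\langle\{2^kf_j\}\rangle},\qquad z_k=\overline{\sum_j\epsilon_j[\lfloor2^{-k}f_j\rfloor]}.$$

The sums under the bars have integer weights of absolute value at most $d$, because $\sum\epsilon_jf_j=0$.

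To treat $y_0$, give the pairs $(i,k)$ the measure $m(i,k)=2^{-k}c_i$. Let $y(i,k)$ and $y^+(i,k)$ be the values of $y_k$ and $y_{k+1}$ on the $i$th atom. Then $\sqrt m\in\mathcal J$, and the choice of $\tau$ makes all the letter maps involved low. Since $2y_*m=2(y_0)_*P+y^+_*m$, Lemma 7 gives

$$2\Phi(y_0)=\Theta(m,2y-y^+)=\sum_j\epsilon_j\Theta\Big(m,\overline{2\langle\{2^kf_j\}\rangle-\langle\{2^{k+1}f_j\}\rangle}\Big). \tag{14}$$

The $j$th image measure depends only on the law of $f_j$, so the sum vanishes by (12).

To treat $z_0$, let $m$ now be the restriction to $\mathbb N^d\setminus\{0\}$ of

$$\sum_{k\ge0}2^k\,\text{law of }\big(\lfloor2^{-k}f_1\rfloor,\dots,\lfloor2^{-k}f_d\rfloor\big).$$

By (13), $m(n)\le K4^{-\max_j n_j}$. Hence $\sqrt m\in\mathcal J$, and the maps $[n_j]$ and $[\lfloor n_j/2\rfloor]$ are low. On the support of $m$ put $z=\overline{\sum\epsilon_j[n_j]}$ and $z^+=\overline{\sum\epsilon_j[\lfloor n_j/2\rfloor]}$. Then $z_*m=(z_0)_*P+2z^+_*m$, so

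$$\Phi(z_0)=\Theta(m,z-2z^+)=\sum_j\epsilon_j\Theta\Big(m,\overline{[n_j]-2[\lfloor n_j/2\rfloor]}\Big).$$

The $j$th map vanishes when $n_j=0$, so its image measure again depends only on the law of $f_j$. By (12), $\Phi(z_0)=0$. □

Theorem 1 is now fully proved. The ideal $\ell^1$ is not closed under square roots, so the next result shows that the assumption $\mathcal J\subset\ell^{\rm ent}$ in part (c) cannot be omitted.

**Theorem 2.** *Every additive entropy defined on all countable partitions splits.*

*Proof.* We keep the preceding notation, with $\mathcal J=\ell^1$, and replace Lemma 7 by the following statement.

**Lemma 8.** *If $\mathcal J=\ell^1$, then every $w\in\Gamma$ of weight zero is rigid.*

*Proof.* Call an admissible marking *light* if, for each $\varepsilon>0$, only finitely many letters satisfy $P(\lambda=a)>\varepsilon r(a)$.

Every admissible $\lambda$ is a product of two light markings. Indeed, choose a finite-to-one function $n(a)\in\mathbb N$ on its values, with $n(o)=0$ and $\sum4^{n(a)}r(a)<\infty$. One factor is $[n(\lambda)]$. The other is an injective relabelling of $\lambda$ that fixes $o$ and lowers the weight of $a$ by $n(a)$.

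For light $\lambda$, we have $\sup_aP(T\cap\{\lambda=a\})/r(a)\to0$ as $P(T)\to0$. Given finitely many light markings, we can therefore group the atoms of their joint partition into finite blocks $\Omega_0,\Omega_1,\dots$ so that each marking satisfies

$$P(\Omega_k\cap\{\lambda=a\})\le K_04^{-k}r(a) \tag{15}$$

for a fixed $K_0$.

We claim that light markings $\lambda,\lambda'$ with $\operatorname{wt}\lambda=\operatorname{wt}\lambda'$ are congruent. Choose blocks for this pair. For each $k$, the finite matrix

$$\left(\frac{P(\Omega_k\cap\{\lambda=a,\lambda'=a'\})}{K_04^{-k}r(a)}\right)_{a,a'}$$

has row and column sums at most one. It is thus a submatrix of a doubly stochastic matrix. By Birkhoff's theorem [1], it is a convex combination $\sum_et_{ke}\Pi_{ke}$, with $t_{ke}>0$, of zero-one matrices having at most one $1$ in each row and column.

Take distinct nonblank letters $b_{ke}$ with $r(b_{ke})=4^{-k}t_{ke}$. Subdividing the blocks, define a marking $\mu$ by

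$$P(\lambda=a,\lambda'=a',\mu=b_{ke})=K_0\,r(a)\,r(b_{ke})\,\Pi_{ke}(a,a').$$

It is admissible. The pairs $(\lambda,\mu)$ and $(\lambda',\mu)$ generate the same partition and have a common product, which proves the claim.

We may now assume that $w=\sum_{j=1}^d\epsilon_j\lambda_j$, with light $\lambda_j$ and signs $\epsilon_j$. Choose blocks satisfying (15) for these markings. Put $s_j=\sum_{l\le j}\epsilon_l\operatorname{wt}\lambda_l$, so that $s_0=s_d=0$. On $\Omega_k$, all the $s_j$ take values in a finite set $G_k$.

Choose a finite nonempty $F_k\subset\mathbb R$ with $|F_k+G_k|\le2|F_k|$, for instance a large box in the group generated by $G_k$. Translate it so that $2^{y-k}\ge|F_k|$ for all $y\in F_k+G_k$, and put $N_k(y)=\lceil2^{y-k}/|F_k|\rceil$. Let $Y$ be uniform on $F_k$, conditionally on each atom in $\Omega_k$.

Reserve distinct nonblank letters $b_{k,y,i}$ of weight $y$, for $y\in F_k+G_k$ and $1\le i\le N_k(y)$. Their $r$-values have sum at most $4\sum_k2^{-k}$. On $\Omega_k$ let $u_j=b_{k,Y+s_j,i}$, where $i$ is uniform given the atom and $Y$. By (15),

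$$P(\lambda_l=a,\ u_j=b_{k,y,i})\le\frac{K_04^{-k}r(a)}{|F_k|N_k(y)}\le K_02^{-k}r(a)2^{-y}.$$

Only finitely many values occur on each block. So $u_j$ is light and has a light product with each $\lambda_l$. By the claim, $u_j-u_{j-1}\equiv\epsilon_j\lambda_j$ and $u_d\equiv u_0$. Summing gives $w\equiv0$. □

Take any list satisfying the hypothesis of (1), and form $w=\sum\epsilon_j\lambda_j$ by Lemma 6(ii). This time put $f_j=\operatorname{wt}\lambda_j\ge0$ and

$$\tau=\sum_j\sum_{k\ge0}2^{-k}\,\text{law of }2^kf_j.$$

The positive values $x$ of the $f_j$ satisfy $\sum2^{-x}<\infty$, so they are bounded away from zero. It follows that $\sum2^{-x}<\infty$ over all atoms of $\tau$ as well. For such an atom $x$ and for $\eta\in[0,1)$, define

$$N(x)=\lceil2^x\tau(x)\rceil,\qquad\langle x\rangle_\eta=(x,\lfloor\eta N(x)\rfloor).$$

The $r$-values of these letters have sum $\sum N(x)2^{-x}<\infty$.

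On $\Omega\times\mathbb N\times[0,1)$ take the measure $m=P\otimes(2^{-k})\otimes d\eta$. The maps $\langle2^kf_j\rangle_\eta$ and $\langle2^{k+1}f_j\rangle_\eta$ take each letter $a$ on a set of measure at most $2r(a)$. Lemma 8 therefore applies to their integer combinations of weight zero.

Put $y_k=\sum\epsilon_j\langle2^kf_j\rangle_\eta$. Applying Lemma 8 and (12) to the maps $\lambda_j-\langle f_j\rangle_\eta$, we get $\Phi(w)=\Theta(P\otimes d\eta,y_0)$. The shift of $k$ used in (14) now gives

$$2\Phi(w)=\sum_j\epsilon_j\Theta\big(m,\,2\langle2^kf_j\rangle_\eta-\langle2^{k+1}f_j\rangle_\eta\big),$$

and this is zero by (12). Thus (1) holds, and Theorem 2 is proved. □

Two questions remain open here. The conditions in Theorem 1(b) leave a gap at the critical exponent $2$. We have also not classified the ideals that contain distributions of infinite entropy, apart from $\ell^1$.

**Remark 1.** *Splitting is not monotone in the domain. It holds for $\ell^{0+}$, fails for every ideal $\mathcal J$ with $\ell^{0+}\subsetneq\mathcal J\subset\ell^{\rm ent}$, and holds for $\ell^1$. In particular, the non-splitting entropies of Theorem 1 have no additive extension to all countable partitions.*
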